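# Sharp Minimax Rates for Pure Characteristics Pricing with Bounded Tastes and Three or More Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract** A firm prices $K$ products, each described by $\ell$ characteristics, from a sample of $N$ consumers. The regularized sample average approximation (SAA) of Sun, Su and Chen converges in each fixed market. We ask how accurate any method can be. Suppose that utility is linear in characteristics and price, that tastes, characteristics and prices are bounded, and that the price coefficient is bounded away from zero. For fixed $\ell\ge3$ and all $K,N$, we prove that the minimax expected loss of profit has exact order
$$\min\{K,N\}^{1/2-1/\ell}\,N^{-1/2}.$$
The order is $N^{-1/2}$ for $\ell=1$, and $N^{-1/2}$ up to a logarithm for $\ell=2$. A global solution of the SAA-regularized problem, with a small regularization parameter, attains these bounds after a simple correction. An example with many products shows that some correction is necessary. As a consequence, for fixed $\ell\ge3$, $\Theta(\delta^{-\ell})$ samples are necessary and sufficient to sell $\ell$ items to an additive buyer with bounded, correlated values at an expected revenue loss of $\delta$.

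**Keywords** Pure characteristics demand · sample average approximation · minimax lower bound · multidimensional screening · metric entropy

**Mathematics Subject Classification** 90C15 · 91B24 · 62C20

## 1 Introduction

In the pure characteristics model of Berry and Pakes [4], a consumer values a product only through its price and a short list of characteristics. New products bring no new taste shocks. The dimension of consumer heterogeneity therefore stays fixed as the product line grows.

Pang, Su and Lee [15] formulated estimation and pricing in this model with complementarity constraints. Sun, Su and Chen [18] applied the regularization of [6] to the pricing problem. They proved that the solutions converge when first the sample size tends to infinity and then the regularization parameter tends to zero, but gave no rate. Jacquet et al. [12] developed algorithms for a closely related regularization.

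Learning theory offers two kinds of rates. Bounds for item pricing [3, 14] ask for a sample that grows at least linearly with the number of products. Bounds free of that number follow from the square-root continuity of optimal revenue in the taste distribution [11, 13]. Combined with the Wasserstein rate of empirical measures [7], this continuity gives a loss of order $N^{-1/(2\ell)}$ for $\ell\ge3$, the best such bound we know. Dughmi, Han and Nisan [8] showed that correlated values require a sample exponential in the number of items, but did not determine the exponent of the accuracy. The polynomial bounds in [9, 19] assume independent values.

In this paper we determine the optimal rate for linear utilities and bounded data (Assumption 1), apart from a logarithm when $\ell=2$. The contributions are the following.

- For $\ell\ge3$, no method can guarantee an expected loss below a constant times $\min\{K,N\}^{1/2-1/\ell}N^{-1/2}$, even with zero costs and no rival products.
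- The SAA-regularized method attains this order once its prices are convexified and marked down. In particular, it loses $O(N^{-1/\ell})$ for any number of products.
- Without the correction, its worst-case loss over all product lines does not tend to zero, for any choice of regularization parameter in $(0,1/2]$.

Section 2 defines the problem. Section 3 presents the method and proves both bounds. Section 4 gives two examples, and Section 5 concludes.

## 2 The Pricing Problem and Its Minimax Loss

The firm sells products $1,\dots,K$ at prices $p\in P=[\underline p,\bar p]$ and unit costs $c$. Rivals sell $J\ge0$ further products at fixed prices. Product $j$ has characteristics $x_j\in\mathbb R^\ell$. We call these data a *market*.

A consumer of type $\xi=(\alpha,\beta_0,\beta)$ has surplus and utility
$$v_j(\xi,p)=\beta_0+\beta^Tx_j-p_j,\qquad u_j(\xi,p)=\alpha v_j(\xi,p).$$
Alternative $0$ is to buy nothing, and $v_0=0$.

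**Assumption 1** *All $x_j$ lie in $[-1,1]^\ell$, and rival prices lie in $[0,1]$. For $j\le K$, we have $-1\le\underline p_j<c_j$ and $0\le c_j\le\bar p_j\le1$. The type $\xi$ has an arbitrary distribution $\mu$ on $[1/A,A]\times[-1,1]^{\ell+1}$, where $A\ge1$ is fixed.*

This assumption holds throughout. After rescaling, it covers Examples 2 and 3 of [18], but not the unbounded tastes of their Example 4. The letters $C,\kappa$ denote positive constants that depend only on $\ell$ and $A$ and may change from line to line.

Let $m_j=p_j-c_j$ for the firm's products, and $m_j=0$ for all other alternatives. For $\sigma\ge0$ define
$$\Delta_j=\max_kv_k-v_j,\qquad H_\sigma(\xi,p)=\max\{m_j:\Delta_j\le\sigma\}.$$
As in [18], ties are resolved in the firm's favor. The profit from one consumer is thus $r=H_0$, and the pricing problem is
$$\nu^*=\max_{p\in P}f(p),\qquad f(p)=\mathbb E[r(\xi,p)].\tag{1}$$
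The maximum exists by upper semicontinuity.

Raising below-cost prices to cost never lowers $r$: a best alternative with nonnegative margin remains best, and all margins become nonnegative. Hence (1) has a solution in $[c,\bar p]$, and
$$f(p)\le\nu^*\quad\text{for every }p\le\bar p,\text{ even outside }P.\tag{2}$$

A *rule* knows the market, observes i.i.d. types $\xi^1,\dots,\xi^N$, and returns a possibly randomized $\hat p\in P$. The minimax loss is
$$R(K,N)=\sup_{\text{markets}}\ \inf_{\text{rules}}\ \sup_\mu\ \mathbb E[\nu^*-f(\hat p)].$$
We compare it with
$$\rho(K,N)=\frac1{\sqrt N}\times\begin{cases}1,&\ell=1,\\ \log(1+\min\{K,N\}),&\ell=2,\\ \min\{K,N\}^{1/2-1/\ell},&\ell\ge3.\end{cases}$$
Note that $\rho\le1$.

Write $\mu_N$ for the empirical distribution and $\mu g=\int g\,d\mu$. Let $f_N$ and $\nu_N$ be the objective and value of (1) under $\mu_N$. The SAA bias is $b(N)=\mathbb E\nu_N-\nu^*\ge0$.

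## 3 A Corrected SAA-Regularized Method and Its Optimality

### 3.1 The method

For $\epsilon\in(0,1]$, the regularized complementarity problem of [6, 18] has a unique solution $(y,\gamma)$, characterized by
$$y_j=(u_j-\gamma)_+/\epsilon\quad(1\le j\le K+J),\qquad \epsilon\gamma=\Big(\sum_jy_j-1\Big)_+.\tag{3}$$
Put $r^\epsilon=\sum_jm_jy_j$. The SAA-regularized problem is
$$\nu_{\epsilon,N}=\max_{p\in P}\ \mu_Nr^\epsilon(\cdot,p).\tag{4}$$
Let $p_{\epsilon,N}$ be any measurably selected global solution.

We correct it in two steps. For $p\in P$, let $p^+=\max\{p,c\}$ componentwise, and define the *convexified* prices $\check p$ by
$$\varphi_p(x)=\max_{\beta\in[-1,1]^\ell}\ \min_{1\le k\le K}\{p_k^++\beta^T(x-x_k)\},\qquad \check p_j=\max\{c_j,\varphi_p(x_j)\}.$$
Each $\varphi_p(x_j)$ is the value of a linear program in $\ell+1$ variables. For $\lambda\in(0,1]$, define the *markdown*
$$M_\lambda p=c+(1-\lambda)(p-c).$$
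The corrected prices are
$$\hat p=M_\lambda M_\lambda\check p_{\epsilon,N},\qquad\lambda=\rho(K,N).\tag{5}$$

*Remark 1* Convexification is standard in screening [16]. The markdown is a known device, usually attributed to Nisan; see [2, 13]. The main new step is Lemma 3. It perturbs prices in the order of their margins, as [18, Lemma 6] does, but uses a random staircase to turn near-optimality into a second-moment bound. That bound lets us apply chaining to a discontinuous profit with no assumption on the density of tastes.

### 3.2 Error analysis: preliminaries

For $p\in[c,\bar p]$, $\lambda\in(0,1]$ and $\tau\ge0$, let
$$\Phi_\tau(\xi,p)=\max_j\{m_j-(\Delta_j-\tau)_+/\lambda\}.$$
Then $0\le H_0\le\Phi_0\le\Phi_\tau\le\min\{1,\Phi_0+\tau/\lambda\}$.

**Lemma 1** *For $p\in[c,\bar p]$ and $\sigma\ge0$,*
$$r(\xi,M_\lambda p)\ge\Phi_0(\xi,p)-\lambda\ge H_\sigma(\xi,p)-\sigma/\lambda-\lambda.$$

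*Proof* The surplus of $j$ at $M_\lambda p$ is $v_j+\lambda m_j$. An index $k$ attaining $\Phi_0$ is therefore a best alternative there, and it yields $(1-\lambda)m_k\ge\Phi_0-\lambda$. The second inequality follows from the definitions. □

**Lemma 2** *For all $p\in P$ and $\lambda,\epsilon\in(0,1]$,*
$$r^\epsilon(\xi,p)\le r(\xi,M_\lambda\check p)+\lambda+C\epsilon/\lambda.\tag{6}$$
*Moreover, $|\nu_{\epsilon,N}-\nu_N|\le C\sqrt\epsilon$ for every sample.*

*Proof* By (3), we have $0\le\gamma\le C$, $\sum_jy_j\le1+\epsilon\gamma$, and $u_k\le\gamma+\epsilon y_k$ for every product $k$. Thus, with $\sigma=C\epsilon$:

- $\sum_jy_j\le1+\sigma$;
- $y_j>0$ implies $\Delta_j\le\sigma$;
- $\sum_jy_j<1$ implies $\gamma=0$, and hence $\Delta_0\le\sigma$.

Passing from $p$ to $p^+$ does not increase $\Delta_j$ when $m_j\ge0$. Hence $r^\epsilon(\xi,p)\le H_\sigma(\xi,p^+)+\sigma$.

By construction, $c\le\check p\le p^+$ and
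$$\beta^Tx_j-\check p_j\le\max_{1\le k\le K}(\beta^Tx_k-p_k^+).$$
So convexification leaves the maximal surplus unchanged. A product with $\Delta_j\le\sigma$ keeps this property, and its price falls by at most $\sigma$. Therefore $H_\sigma(\xi,p^+)\le H_\sigma(\xi,\check p)+\sigma$. Lemma 1 gives (6), and the choice $\lambda=\sqrt\epsilon$ gives $\nu_{\epsilon,N}\le\nu_N+C\sqrt\epsilon$.

Conversely, let $p\in[c,\bar p]$ maximize $f_N$, and take $\lambda=\sqrt\epsilon$. Every alternative whose surplus at $M_\lambda p$ is within $\sigma$ of the best has original margin at least $r(\xi,p)-\sigma/\lambda$. If this number is positive, alternative $0$ is not among them, so $\sum_jy_j\ge1$ at $M_\lambda p$. If it is not positive, we use $r^\epsilon\ge0$. In both cases,
$$r^\epsilon(\xi,M_\lambda p)\ge(1-\lambda)\big(r(\xi,p)-\sigma/\lambda\big).$$
Averaging over the sample completes the proof. □

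### 3.3 Error analysis: the upper bound

**Lemma 3** *Let $p\in[c,\bar p]$, $G=\nu^*-f(p)$ and $\eta_\sigma=H_\sigma(\cdot,p)-H_0(\cdot,p)$. For all $\sigma,w>0$,*
$$\mathbb E\big[\min\{\eta_\sigma,w\}^2\big]\le2(\sigma+Gw).\tag{7}$$
*Consequently, for all $\tau>0$,*
$$\mathbb E\big[(\Phi_\tau-\Phi_0)^2\big]\le32\,\tau\,(1+G/\lambda).\tag{8}$$

*Proof* Let $\theta$ be uniform on $[0,1)$. Give alternative $j$ the level $n_j=\lfloor m_j/w+\theta\rfloor$, and set $q_j=p_j-\sigma n_j$. Alternatives outside the firm have level zero, so only the firm's prices change.

Fix $\xi$, and let $j_0,j_1$ attain $H_0,H_\sigma$ at $p$. Among the best alternatives at $q$, let $k$ have the highest level. If $n_k<n_{j_1}$, then
$$v_{j_1}+\sigma n_{j_1}\ge\max_jv_j-\sigma+\sigma(n_k+1)\ge v_k+\sigma n_k,$$
contrary to the choice of $k$. Hence $n_k\ge n_{j_1}\ge n_{j_0}$.

If $n_k>n_{j_0}$, then $m_k>H_0$. If $n_k=n_{j_0}$, then $j_0$ is also best at $q$. In both cases, some best alternative at $q$ has original margin at least
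$$\max\{H_0,\ w(n_{j_1}-\theta)\}=H_0+(\eta_\sigma-wU)_+,$$
where $U$ is the fractional part of $H_\sigma/w+\theta$.

The variable $U$ is uniform on $[0,1)$, so the last term has mean at least $\min\{\eta_\sigma,w\}^2/(2w)$. Every price reduction is at most $\sigma\lfloor1/w+\theta\rfloor$, which has mean $\sigma/w$. Averaging over $\theta$ and $\xi$ and using (2), we obtain
$$\nu^*\ge f(p)+\frac{\mathbb E[\min\{\eta_\sigma,w\}^2]}{2w}-\frac\sigma w.$$
This is (7).

For (8), put $Z_i=\min\{\eta_{2^i\tau},2^i\tau/\lambda\}$, and let $j$ attain $\Phi_\tau$. If $\Delta_j\le2\tau$, then $\Phi_\tau-\Phi_0\le Z_1$. Otherwise $2^{i-1}\tau<\Delta_j\le2^i\tau$ for some $i\ge2$. Since $\Phi_\tau\ge H_0$,
$$\eta_{2^i\tau}\ge m_j-H_0\ge(\Delta_j-\tau)/\lambda\ge2^{i-2}\tau/\lambda.$$
Thus $\Phi_\tau-\Phi_0\le\tau/\lambda\le4\cdot2^{-i}Z_i$. In all cases,
$$(\Phi_\tau-\Phi_0)^2\le16\sum_{i\ge1}4^{-i}Z_i^2.$$
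By (7), $\mathbb EZ_i^2\le2^{i+1}\tau(1+G/\lambda)$. Summing gives (8). □

For the rest of this subsection, let $\lambda=\rho(K,N)$ and $\mathcal Q=\{M_\lambda\check p:p\in P\}$. Let $\mathcal T=\{1,\frac12,\frac14,\dots,\tau_*\}$, where $\lambda^2/2<\tau_*\le\lambda^2$.

**Lemma 4** *Put $\tau_0=K^{-2/\ell}$ and*
$$E(\tau)=\begin{cases}\tau^{-\ell/2},&\tau\ge\tau_0,\\ K(1+\log(\tau_0/\tau)),&\tau<\tau_0.\end{cases}$$
*For $0<\tau\le1$, the set $\mathcal Q$ contains a $\tau$-net $\mathcal Q_\tau$ in the maximum norm with $\log|\mathcal Q_\tau|\le CE(\tau)$. Moreover, $a_\tau=\sqrt{\tau E(\tau)/N}$ satisfies $\sum_{\tau\in\mathcal T}a_\tau\le C\lambda$.*

*Proof* Bronshtein's theorem [5] states that a uniformly bounded and uniformly Lipschitz family of convex functions on a cube in $\mathbb R^\ell$ has a uniform $\tau$-net of logarithmic size $O(\tau^{-\ell/2})$. The functions $\varphi_p$ are convex and 1-Lipschitz for the $1$-norm, with values in $[0,1+2\ell]$ on $[-1,1]^\ell$. The map $\varphi_p\mapsto M_\lambda\check p$ is nonexpansive. This gives the bound $C\tau^{-\ell/2}$.

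For $\tau<\tau_0$, subdivide each of the $\exp(CK)$ cubes of radius $\tau_0$ in $\mathbb R^K$ into at most $(3\tau_0/\tau)^K$ cubes of side at most $\tau$. Choosing one point of $\mathcal Q$ from each cube that meets it gives the second bound.

If $K\le N$, then
$$\sqrt N\sum_{\tau\in\mathcal T}a_\tau\le\sum_{\tau\in\mathcal T,\ \tau\ge\tau_0}\tau^{1/2-\ell/4}+C\sqrt{K\tau_0}\le C\sqrt N\lambda.$$
If $K>N$, use $E(\tau)\le C\tau^{-\ell/2}$ for all $\tau$. The sum of $\tau^{1/2-\ell/4}$ over $\mathcal T$ is $O(1)$ for $\ell=1$, $O(\log(1+N))$ for $\ell=2$, and $O(N^{1/2-1/\ell})$ for $\ell\ge3$. □

**Theorem 1** *Under Assumption 1, let $\rho=\rho(K,N)$ and $0<\epsilon\le\rho^2$. Then the prices (5) satisfy*
$$\mathbb E[\nu^*-f(\hat p)]\le C\rho.$$
*Moreover, $b(N)\le C\rho$ and $\mathbb E|\nu_{\epsilon,N}-\nu^*|\le C\rho$.*

*Proof* Let $q=M_\lambda\check p_{\epsilon,N}\in\mathcal Q$, and write $\Phi_\tau$ for $\Phi_\tau(\cdot,q)$. By Lemma 2, $f_N(q)\ge\nu_N-C\lambda$. Lemma 3, applied to the distribution $\mu_N$, gives for every sample
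$$\mu_N(\Phi_\tau-\Phi_0)^2\le C\tau.\tag{9}$$

For $\tau\in\mathcal T$, choose $q_\tau\in\mathcal Q_\tau$ within $\tau$ of $q$, and put $B_\tau=\Phi_{2\tau}(\cdot,q_\tau)$. Margins at $q$ and $q_\tau$ differ by at most $\tau$, and the gaps $\Delta_j$ differ by at most $2\tau$. Hence
$$\Phi_0-\tau\le B_\tau\le\Phi_{4\tau}+\tau.$$
In particular, $|B_{\tau_*}-\Phi_0|\le5\lambda$.

Set $d_1=B_1$, and $d_\tau=B_\tau-B_{2\tau}$ for $\tau<1$, so that $B_{\tau_*}=\sum_\tau d_\tau$. We have $|d_\tau|\le\Phi_{8\tau}-\Phi_0+3\tau$. With (9), this gives
$$\|d_\tau\|_\infty\le11\tau/\lambda,\qquad\mu_Nd_\tau^2\le C\tau.$$
Since $d_\tau$ is determined by at most two net points, it belongs to a deterministic family $\mathcal D_\tau$ of functions bounded by $11\tau/\lambda$, with $\log|\mathcal D_\tau|\le CE(\tau)$.

Let $0<s\le\lambda/(22\tau)$. The inequality $\exp(z-z^2)\le1+z$ for $|z|\le1/2$ gives, for each fixed $d\in\mathcal D_\tau$,
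$$\mathbb E\exp\big(Ns[(\mu_N-\mu)d-s\mu_Nd^2]\big)\le\exp(-Ns\,\mu d)(1+s\,\mu d)^N\le1.$$
Summing over $\mathcal D_\tau$ and applying Jensen's inequality, we get
$$\mathbb E\max_{d\in\mathcal D_\tau}\big[(\mu_N-\mu)d-s\mu_Nd^2\big]\le\frac{CE(\tau)}{Ns}.$$
Choose $s=\min\{\lambda/(22\tau),\sqrt{E(\tau)/(N\tau)}\}$. Then
$$\mathbb E[(\mu_N-\mu)d_\tau]\le Cs\tau+\frac{CE(\tau)}{Ns}\le C(a_\tau+a_\tau^2/\lambda).$$
By Lemma 4, these bounds sum to at most $C\lambda$. Thus $\mathbb E[(\mu_N-\mu)\Phi_0]\le C\lambda$.

Lemma 1 gives $f(\hat p)\ge\mu\Phi_0-\lambda$, while $\mu_N\Phi_0\ge f_N(q)\ge\nu_N-C\lambda$. Therefore
$$\nu^*\ge\mathbb Ef(\hat p)\ge\mathbb E\nu_N-C\lambda\ge\nu^*-C\lambda.$$
This proves the first two claims. Finally, if $p^*$ solves (1), then
$$\mathbb E|\nu_N-\nu^*|\le b(N)+2\,\mathbb E\big(f(p^*)-f_N(p^*)\big)_+\le b(N)+N^{-1/2}.$$
The last claim now follows from Lemma 2. □

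### 3.4 Error analysis: the lower bound

We first construct a market with exponentially many optimal price vectors, among which a sample can overfit. The construction uses the familiar equal-revenue distribution (see [10]) and integration along rays, as in [1].

**Lemma 5** *Let $\ell\ne2$. There is a distribution $\mu^0$, depending only on $\ell$, with the following property. For all $K,M\ge1$, some market with $K$ products, zero costs and no rivals has $b(M)\ge\kappa\rho(K,M)$ under $\mu^0$.*

*Proof* Let $e$ be the vector of ones. Under $\mu^0$, let $\alpha=1$, $\beta_0=0$ and $\beta=t\omega$. Here $\omega$ is uniform on $\{\omega\ge0:e^T\omega=1\}$. Independently, $t$ has density $1/(2t^2)$ on $(1/2,1)$ and an atom of mass $1/2$ at $1$. All characteristics will lie in $[0,1]^\ell$, and all price caps equal $1$.

*Step 1: the optimal profit.* Fix prices and $\omega$, and let $W(t)\ge0$ be the maximal surplus at $t\omega$. The function $W$ is convex. Where it is differentiable, the consumer pays $tW'(t)-W(t)$. Let $x(\omega)$ be the characteristics chosen at $t=1$, with $x(\omega)=0$ for no purchase. The expected payment on the ray is
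$$\int_{1/2}^1\frac{tW'-W}{2t^2}\,dt+\frac{\omega^Tx(\omega)-W(1)}2=\frac{\omega^Tx(\omega)}2-W(1/2)\le\frac12.\tag{10}$$
Equality holds if $W(1/2)=0$ and $x(\omega)=e$.

The market will contain the product $e$. Price it at $1/2$ or at $1$, and price all other products at $1$. This shows that $\nu^*=1/2$ and $\nu_M\ge\max\{1/2,\mu_M(t=1)\}$. Hence $b(M)\ge\kappa M^{-1/2}$. The lemma follows if $\ell=1$ or $\min\{K,M\}\le3^\ell$.

*Step 2: many optimal prices.* In the remaining case, let $n\ge1$ be the largest integer with $(2n+1)^\ell+1\le\min\{K,M\}$. Put
$$a=\frac1{100\ell},\qquad h=\frac an,\qquad\beta^*=\frac{3e}{4\ell},\qquad Z=h\{-n,\dots,n\}^\ell.$$
Offer $e$ at price $3/4$. For each $z\in Z$, offer the product $e/2+z$ at price
$$p_z=\tfrac5{16}+z^T\beta^*+\tfrac12\|z\|_2^2.$$
Any remaining products are copies of $e$ priced at $1$. The surplus of grid product $z$ is
$$\tfrac t2-\tfrac5{16}+z^T(\beta-\beta^*)-\tfrac12\|z\|_2^2.$$
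Since $|z^T(\beta-\beta^*)|\le2a$, this is negative at $t=1/2$ and below $1/4$ at $t=1$. On the cube $\beta^*+[-a,a]^\ell$, it exceeds $1/20$, while the alternatives off the grid have surplus at most $1/100$. Among grid products, every consumer prefers the $z$ nearest to $\beta-\beta^*$.

Let $Z'=2h\mathbb Z^\ell\cap(-a,a)^\ell$, so that $|Z'|\ge\kappa h^{-\ell}$. For $S\subseteq Z'$, obtain $p^S$ by raising the prices of the products in $S$ to $1$, which withdraws them. Equality still holds in (10). Hence $f(p^S)=1/2$ for every $S$.

*Step 3: overfitting.* Up to a null set, withdrawing $z\in Z'$ affects only the consumers in $Q_z=\beta^*+z+(-h/2,h/2)^\ell$. They move to the second nearest grid point. That point differs from $z$ by $\pm h$ in one coordinate $i$, so it is never withdrawn. Their payment changes by $\pm h(\beta_i^*+z_i)+h^2/2$. Thus, almost surely,
$$r(\xi,p^S)=r(\xi,p^\emptyset)+\sum_{z\in S}g_z(\xi),$$
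where $g_z$ vanishes outside $Q_z$ and $h/(2\ell)\le|g_z|\le h$ on $Q_z$.

By Step 2, $\mu^0g_z=0$. The density of $\beta$ is bounded above and below on $\beta^*+[-a,a]^\ell$, so $V_z=\mu^0g_z^2$ has order $h^{\ell+2}$. For $X=\sum_{i=1}^Mg_z(\xi^i)$, the bound $Mh^\ell\ge\kappa$ gives
$$\mathbb EX^2=MV_z,\qquad\mathbb EX^4\le3(MV_z)^2+Mh^2V_z\le C(MV_z)^2.$$
By Hölder's inequality, $\mathbb EX_+=\frac12\mathbb E|X|\ge\kappa\sqrt{MV_z}$. Choosing $S=\{z:\mu_Mg_z>0\}$, we find
$$b(M)\ge\sum_{z\in Z'}\mathbb E(\mu_Mg_z)_+\ge\kappa h^{1-\ell/2}M^{-1/2}\ge\kappa\rho(K,M).\qquad\square$$

The next lemma turns the bias of SAA into a loss for every rule. It adapts the usual no-free-lunch argument [17, Chapter 5].

**Lemma 6** *Fix a market and a distribution $\mu^0$ with bias function $b$. For $M\ge N$, every rule using $N$ samples has expected loss at least*
$$b(M)-\frac NM\,b(N)$$
*under some distribution with at most $M$ atoms.*

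*Proof* Let $\nu^0$ be the optimal profit under $\mu^0$. Draw $\zeta^1,\dots,\zeta^M$ independently from $\mu^0$, and let the true distribution be their empirical distribution. Its optimal profit has mean $\nu^0+b(M)$.

Generate the rule's sample by drawing $N$ uniform indices. Condition on these indices, and extend them to a set $I$ of exactly $N$ indices. The rule's average profit on $(\zeta^i)_{i\in I}$ is at most the optimal profit on those types, whose mean is $\nu^0+b(N)$. For $i\notin I$, the type $\zeta^i$ is independent of the rule's output, so it yields mean profit at most $\nu^0$.

The rule therefore earns at most $\nu^0+(N/M)b(N)$ on average. Some realization of $(\zeta^i)$ has at least the average loss. □

**Theorem 2** *Under Assumption 1, for $\ell\ge3$ and all $K,N\ge1$,*
$$\kappa\,\frac{\min\{K,N\}^{1/2-1/\ell}}{\sqrt N}\le R(K,N)\le C\,\frac{\min\{K,N\}^{1/2-1/\ell}}{\sqrt N}.$$
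*For $\ell=1,2$, we have $\kappa N^{-1/2}\le R(K,N)\le C\rho(K,N)$. The lower bounds hold in markets with zero costs and no rivals.*

*Proof* The upper bounds are Theorem 1. Let $\ell\ne2$, and take the market of Lemma 5 with $M=DN$ for an integer $D\ge1$. Since $\rho(K,DN)\ge D^{-1/2}\rho(K,N)$, Lemmas 5 and 6 and the bias bound of Theorem 1 give
$$R(K,N)\ge(\kappa D^{-1/2}-CD^{-1})\,\rho(K,N).$$
Choose $D$ to be a sufficiently large constant. For $\ell=2$, append a zero characteristic to the market for $\ell=1$. □

## 4 Examples

The first example shows that Theorem 1 fails for the uncorrected prices $p_{\epsilon,N}$.

**Example 1 (No correction).** Let $\ell=2$, $J=0$, $c=0$, $\bar p_j=1$ and $\alpha=1$. For $N\ge4$, take equally spaced points $z_1,\dots,z_N$ on the unit circle. Group $i$ has $n$ identical products with characteristics $z_i$, and two consumer types with $\beta=z_i$. The high type has $\beta_0=0$ and the low type has $\beta_0=-\delta$. All $2N$ types are equally likely.

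Put $g=1-\cos(2\pi/N)$. Choose $\delta>0$ small, and then $n$ large, so that
$$3\sqrt{N(\delta+1/n)}+\delta<g,\qquad3/\sqrt n<\delta.\tag{11}$$
*For all large $N$, every $\epsilon\in(0,1/2]$ and every selection of a solution of (4),*
$$\mathbb E[\nu^*-f(p_{\epsilon,N})]\ge0.04.$$

**Analysis of Example 1.** For one consumer, let $L=1+\beta_0-r^\epsilon$. Since $p_j\le1+\beta_0-u_j$, equation (3) and $\epsilon\le1/2$ give
$$L\ge\gamma/2+\sum_j(u_j-\gamma)_+^2/\epsilon.$$
Thus $L\ge0$, and $\max_ju_j\le3\sqrt L$ whenever $L\le1$.

Pricing every product at $1-\delta-\epsilon/n$ gives $\sum_jy_j\ge1$, and hence $L\le\delta+1/n$, for every type. At a solution of (4), each sampled consumer therefore has $L\le N(\delta+1/n)$. By (11), in every group represented in the sample, the high type has utility below $g$ for all products.

Call group $i$ *exposed* if its high type is sampled, its low type is not, and both adjacent groups are represented. Fix such a group. Any product outside it is worth at least $g$ more to the high type of an adjacent group than to its own high type. Such a product thus has negative utility in group $i$. Likewise, the products of group $i$ have negative utility in all other groups.

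Resetting the prices of group $i$ to $1-\epsilon/n$ therefore affects no other group, and gives its high type $L=\epsilon/n$. By optimality, that type already has $L\le\epsilon/n$. Its utilities are then below $\delta$, by (11). Consequently, the low type of an exposed group buys nothing.

As $N\to\infty$, the probability that a given group is exposed tends to
$$(1-\exp(-1))^2\,(\exp(-1/2)-\exp(-1))>0.095.$$
Each low type has mass $1/(2N)$, no consumer pays more than $1$, and $\nu^*\ge1-\delta$. Since $\delta<g\to0$, the claim follows. □

**Example 2 (An additive buyer).** A buyer has values $\beta\in[0,1]^\ell$ for $\ell$ items, drawn from an arbitrary distribution. A menu is a compact set of pairs $(x,\pi)\in[0,1]^\ell\times[0,\ell]$ containing $(0,0)$. Here $x$ lists the probabilities of receiving the items, and $\pi$ is the payment. The buyer maximizes $\beta^Tx-\pi$, with ties resolved for the seller.

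*For fixed $\ell\ge3$, the minimax expected revenue loss from $N$ samples, relative to the best menu, has order $N^{-1/\ell}$. Equivalently, an expected loss of $\delta$ takes $\Theta(\delta^{-\ell})$ samples.*

**Analysis of Example 2.** Divide values and payments by $\ell$. Given a menu, round each $x$ up to a grid of mesh $\sigma$. Price each grid point at the infimum of the payments of the entries rounded to it, or at $1$ if there is none. The maximal surplus rises by at most $\sigma$. Hence, if the buyer chose $(x,\pi)$, its rounded version has gap at most $\sigma$ and price at least $\pi-\sigma$.

By Lemma 1 with $\lambda=\sqrt\sigma$, the market of grid products earns within $3\sqrt\sigma$ of the best menu under every distribution. Apply Theorem 1 with $\sigma\le N^{-2/\ell}$. Both the loss and the SAA bias over all menus are then $O(N^{-1/\ell})$.

For the lower bound, return to the original units. Identity (10) holds for every menu, so the best revenue under $\mu^0$ is still $1/2$. The menus of Lemma 5 give a bias of at least $\kappa M^{-1/\ell}$. The proof of Lemma 6 applies unchanged to menus, and we conclude as in Theorem 2. □

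## 5 Conclusion

For linear utilities and bounded data, the number of characteristics limits how much a firm can overfit a sample of consumers. With $\ell\ge3$ characteristics, the minimax loss grows as $K^{1/2-1/\ell}N^{-1/2}$ until $K$ reaches $N$, and then stays at order $N^{-1/\ell}$. The SAA-regularized method attains this order after convexification and a markdown, and no rule improves on it in the worst case.

For $\ell=2$, our bounds differ by the factor $\log(1+\min\{K,N\})$, and the exact order remains open. As in [18], the upper bound concerns global solutions of (4), so it does not address the cost of computing them.

## References

1. Armstrong, M.: Multiproduct nonlinear pricing. Econometrica, 64, 51–75 (1996)
2. Balcan, M.-F., Blum, A., Hartline, J.D., Mansour, Y.: Mechanism design via machine learning. Proc. FOCS (2005)
3. Balcan, M.-F., Sandholm, T., Vitercik, E.: A general theory of sample complexity for multi-item profit maximization. Proc. EC (2018)
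4. Berry, S.T., Pakes, A.: The pure characteristics demand model. Int. Econ. Rev., 48, 1193–1225 (2007)
5. Bronshtein, E.M.: ε-entropy of convex sets and functions. Siberian Math. J., 17, 393–398 (1976)
6. Chen, X., Sun, H., Wets, R.J.-B.: Regularized mathematical programs with stochastic equilibrium constraints: estimating structural demand models. SIAM J. Optim., 25, 53–75 (2015)
7. Dudley, R.M.: The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 40, 40–50 (1969)
8. Dughmi, S., Han, L., Nisan, N.: Sampling and representation complexity of revenue maximization. Proc. WINE (2014)
9. Gonczarowski, Y.A., Weinberg, S.M.: The sample complexity of up-to-ε multi-dimensional revenue maximization. arXiv:1808.02458 (2018)
10. Hart, S., Nisan, N.: Approximate revenue maximization with multiple items. J. Econ. Theory, 172, 313–347 (2017)
11. Hart, S., Nisan, N.: The root of revenue continuity. Preprint (2025)
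12. Jacquet, Q., van Ackooij, W., Alasseur, C., Gaubert, S.: Quadratic regularization of bilevel pricing problems and application to electricity retail markets. arXiv:2110.02765 (2021)
13. Madarász, K., Prat, A.: Sellers with misspecified models. Rev. Econ. Stud., 84, 790–815 (2017)
14. Morgenstern, J., Roughgarden, T.: Learning simple auctions. Proc. COLT (2016)
15. Pang, J.-S., Su, C.-L., Lee, Y.-C.: A constructive approach to estimating pure characteristics demand models with pricing. Oper. Res., 63, 639–659 (2015)
16. Rochet, J.-C., Choné, P.: Ironing, sweeping, and multidimensional screening. Econometrica, 66, 783–826 (1998)
17. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning. Cambridge University Press, Cambridge (2014)
18. Sun, H., Su, C.-L., Chen, X.: SAA-regularized methods for multiproduct price optimization under the pure characteristics demand model. Math. Program., 165, 361–389 (2017)
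19. Teng, Y., Wang, Y.: Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284 (2025)
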